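# Near-Optimal Vertex Covers and Solution Clusters on the Hanoi Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertex covers of the Hanoi networks HN3 and HN5 with $N=2^k+1$ sites are analyzed with a renormalization group that acts on configurations. It yields closed integer recursions for the number $\Omega(0)$ of optimal covers, and it extends from the optimum to covers of every size. The number of covers with $j\ge1$ surplus vertices is proved to be $\Omega(0)\,(N/j)^{\gamma j}e^{O(j)}$, uniformly in $j$, where $\gamma=4/3$ for HN3 and $\gamma=\log_2(1+\sqrt3)$ for HN5. Accordingly, at large chemical potential $\mu$ the equivalent lattice gas approaches close packing as $e^{-\mu/\gamma}$. The two networks have very different solution landscapes. On HN3, exchanges of a single vertex connect all optimal covers. On HN5, the optimal covers are connected only if $2^{\lfloor k/2\rfloor}$ vertices may be exchanged at once. For any fixed move size they split into exponentially many clusters, which are counted exactly, and each cluster holds an exponentially small share of the solutions. Nevertheless, on both networks the normalized Hamming distance between two random optimal covers concentrates.

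## I. Introduction

We consider the vertex-cover problem on the Hanoi networks [1,2], which add a hierarchy of small-world edges to a one-dimensional backbone. A vertex cover is a set of vertices that meets every edge. Its complement is a configuration of a hard-core lattice gas, and the smallest covers correspond to the densest packings [3]. The Hanoi networks are frustrated, yet recursive enough for an exact treatment.

Boettcher and Hartmann [1] studied this problem with the renormalization group (RG) and with Monte Carlo simulations. They obtained the minimal coverages $5/8$ for HN3 and $2/3$ for HN5. By extrapolating the RG numerically, they found the ground-state entropy densities $0.160426(1)$ and $0.11983(1)$. Their recursions for counting the optimal covers of HN3 did not close, and they considered a simple generator of these covers unlikely. From the distances between sampled solutions, they concluded that one large set of similar solutions dominates on both networks.

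Later, Cheng and Boettcher [4] observed jamming in these gases and listed the existence of an equilibrium transition on HN5 as uncertain. Hlushchanka and Peters [5] have excluded transitions at finite activity for a large class of recursive graphs of bounded degree. That class does not contain HN5. Near close packing, non-sliding particles on regular lattices have an expansion in integer powers of the inverse activity [6], while a perturbation expansion for hard squares produces half-integer powers [7].

Here we close the counting recursions, give a generator for all optimal covers, and prove the asymptotic form of their number. Our main result determines the number of covers with any surplus $j$ up to a factor $e^{O(j)}$, and up to a constant for fixed $j$. It leads to anomalous exponents, $3/4$ and $0.6896\ldots$, for the approach to close packing. We also determine the clusters of optimal covers in the sense of Barthel and Hartmann [8], that is, as connected components under local moves. The picture of one dominant set turns out to be correct on both networks in terms of typical distances. In terms of connectivity, it holds for HN3 and fails for HN5.

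We build on the block decomposition of Ref. [1], which also contains the ratio recursions of Sec. IV A in other variables, and the associated cross-over scales. Polynomial recursions are a standard tool on self-similar graphs [9], and we sum them by the method of Aho and Sloane [10]. The derivation of periodic amplitudes from a functional equation follows ideas familiar from hierarchical spin models [11].

Sections II and III describe the networks and the lattice gas. In Sec. IV we derive the RG and state the counting results. Section V treats the solution landscape, and Sec. VI concludes. The longer estimates are proved in the Appendix.

## II. Geometry of the Networks

The sites are $0,1,\dots,2^k$, with $k\ge3$ and $N=2^k+1$. A *block* is an interval of sites of the form $[i2^r,(i+1)2^r]$.

The network HN3 consists of the backbone edges $\{i,i+1\}$ and, for each block of length at least 4, an edge between the midpoints of its two halves. The network HN5 has, in addition, an edge between the two ends of every block, including $[0,2^k]$. These are the networks with open boundaries used in Ref. [1].

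Each block induces a smaller copy of the network. Only its ends and its midpoint have neighbors outside it. In HN5, the ends and the midpoint of a block form a triangle, and so do its three quarter points. We call the latter *the triangle of the block*, with the midpoint as its *apex* and the other two sites as its *left* and *right base*.

A block of *generation* $n$ has length $\ell_n=b^n$. For HN3 we take $b=2$ and $n\ge3$. For HN5 we take $b=4$ and $n\ge1$.

## III. Covers as Packings of a Lattice Gas

A *packing* is a set of occupied sites, no two of them adjacent. Let $\alpha_k$ be the largest size of a packing, and let $\Omega_k(j)$ be the number of packings with $\alpha_k-j$ particles. Then $\Omega_k(j)$ also counts the covers with $j$ vertices above the minimum. With $m=e^{-\mu}$, the grand partition function is

$$\Xi_k=m^{-\alpha_k}Z_k(m),\qquad Z_k(m)=\sum_j\Omega_k(j)\,m^j .$$

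Restricting a packing to the two halves gives $\Xi_{k+1}\le e^{|\mu|}\Xi_k^2$. Hence $f(\mu)=\lim N^{-1}\ln\Xi_k$ exists, and it is convex. The packing fraction is $\nu(\mu)=f'(\mu)$, where either one-sided derivative may be taken.

A *filling* is a packing of one block. Its *type* $\sigma=xyz$ lists the occupations of the left end, the midpoint and the right end. Its *deficit* is the number of interior particles it lacks compared with the best filling of that type. A filling of deficit zero is *full*. For a block of generation $n$ we set

$$P_n(\sigma;m)=\sum_{\text{fillings of type }\sigma}m^{\text{deficit}} .$$

## IV. RG for Near-Optimal Packings

A filling of generation $n+1$ splits uniquely into $b$ fillings of generation $n$. Their types follow a *rule* $\sigma\to\tau_1\cdots\tau_b$, and the deficit is the sum of their deficits plus a *cost* $\delta\in\{0,1\}$ of the rule. Thus

$$P_{n+1}(\sigma;m)=\sum_{\sigma\to\tau_1\cdots\tau_b}m^{\delta}\prod_iP_n(\tau_i;m).\tag{1}$$

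In the same way, $Z_k$ is a sum over *starting rules*, which assign types to the one or two largest blocks of the network.

### A. Analysis of the recursions

For each network we will find constants $s$, $H$ and $\gamma>1$, and exponents $h(\sigma)$, with the following properties.

**(P1)** $P_n(\sigma;0)>0$, and $P_n(\sigma;0)\sim K(\sigma)\,\ell_n^{h(\sigma)}e^{s\ell_n}$ with $K(\sigma)>0$.

**(P2)** Every rule has *slack* $\varepsilon=h(\sigma)+\gamma\delta-\sum_ih(\tau_i)\ge0$. A rule with $\varepsilon=0$ is called *tight*.

**(P3)** Every type has a tight rule of cost 0. From any type, two rounds of such rules can produce a type that has a tight rule of cost 1.

**(P4)** Every starting rule has slack $H+\gamma\delta-\sum_ih(\tau_i)\ge0$, and some starting rule of cost 0 is tight.

#### 1. Analysis for HN3

We claim that the best filling of type $xyz$ and length $\ell$ has

$$3\ell/8-1+y-xyz\tag{2}$$

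interior particles. For $\ell=8$, the interior consists of the midpoint and the triangles $\{1,2,3\}$ and $\{5,6,7\}$, which are joined by the edge $\{2,6\}$. Both triangles can hold a particle unless $xyz=111$, in which case only one can. This gives Eq. (2).

For longer blocks, let $u,v$ be the occupations of the midpoints of the halves. The rules, and their costs computed from Eq. (2), are

$$xyz\to(xuy)(yvz),\quad uv=0,\qquad \delta=1-u-v+y(xu+vz-xz).\tag{3}$$

All costs are 0 or 1. Up to reflection of the parent type, the rules of cost 0 are

$$\begin{aligned}
000&\to(010)(000)\mid(000)(010), & 010&\to(011)(100)\mid(001)(110),\\
001&\to(010)(001)\mid(000)(011), & 011&\to(011)(101),\\
101&\to(110)(001)\mid(100)(011), & 111&\to(111)(101)\mid(101)(111)\mid(101)(101).
\end{aligned}\tag{4}$$

Every type has such a rule, so Eq. (2) follows by induction.

Let $V_n,U_n,Y_n,X_n,W_n$ count the full fillings of types $000,001,101,011,111$. Type $010$ has the same count as $101$, both at $n=3$ and by Eq. (4) afterwards. Writing a prime for the next generation, we obtain

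$$V'=2VY,\quad U'=VX+UY,\quad Y'=2UX,\quad X'=XY,\quad W'=Y^2+2YW.\tag{5}$$

The first row of Table I gives the initial values. The equations for $X$ and $W$ appear in Ref. [1]. The system closes once the types $000$, $001$ and $010$ are included, although no optimal packing of the whole network has these types.

**Table I.** Full fillings of HN3. The last column agrees with the values in Ref. [1].

| $n$ | $V$ | $U$ | $Y$ | $X$ | $W$ | $2X+Y+W$ |
|---|---|---|---|---|---|---|
| 3 | 8 | 5 | 3 | 1 | 2 | 7 |
| 4 | 48 | 23 | 10 | 3 | 21 | 37 |
| 5 | 960 | 374 | 138 | 30 | 520 | 718 |
| 6 | 264960 | 80412 | 22440 | 4140 | 162564 | 193284 |

Equation (5) gives $V_n=2^nX_n$. Put $r=Y/X$, $t=U/X$ and $\kappa_n=2^n/(r_nt_n)$. Then $r'=2t/r$ and $t'=t(1+\kappa)$. These imply $\kappa_n\kappa_{n+1}(1+\kappa_n)=4^n/t_n^3$, and hence

$$\kappa_{n+2}=\frac{4\kappa_n}{(1+\kappa_n)^2(1+\kappa_{n+1})},\qquad\kappa_3=\frac8{15},\quad\kappa_4=\frac{72}{115}.$$

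If $\kappa_n$ and $\kappa_{n+1}$ lie in $[\frac12,\frac23]$, then $\kappa_{n+2}$ lies in $[\frac8{15},\frac{16}{25}]\subset[\frac12,\frac23]$. On this range, the derivatives of $\ln\kappa_{n+2}$ with respect to $\ln\kappa_n$ and $\ln\kappa_{n+1}$ are at most $\frac13$ and $\frac25$ in absolute value. Their sum is below 1, so $\kappa_n$ converges geometrically to the fixed point $2^{2/3}-1$.

It follows that $2^{-2n/3}t_n$ and $2^{-n/3}r_n$ have finite positive limits. So does $2^{-n}W_n/X_n$, because $W'/X'=2W/X+r$. Finally, $\ln X'=2\ln X+\ln r$ and $X_3=1$ give

$$s=\sum_{n\ge3}2^{-n-1}\ln r_n,\qquad \ln X_n=2^ns-\sum_{i\ge0}2^{-i-1}\ln r_{n+i}.\tag{6}$$

The last sum equals $\frac n3\ln2+\text{const}+o(1)$. This proves (P1) with

$$h(xyz)=\tfrac13(2-x-2y-z)+\tfrac43xyz .$$

For $\gamma=4/3$, the slack of rule (3) is $\frac23(1-u-v)$, which proves (P2). The rule $011\to(001)(111)$ and its mirror image are tight and have cost 1. By Eq. (4), every type can produce $011$ or $110$ in two rounds of tight rules of cost 0. This proves (P3).

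The whole network is a single block, and $x+y+z-xyz\le2$. Hence $\alpha_k=3\cdot2^{k-3}+1$, and the starting rule for type $xyz$ has cost $2-x-y-z+xyz$. Property (P4) holds with $H=h(111)=\frac23$, the largest value of $h$.

#### 2. Analysis for HN5

The possible types are $\mathsf A=000$, $\mathsf B=010$, $\mathsf L=100$ and $\mathsf R=001$. We write $\mathsf E$ for either $\mathsf A$ or $\mathsf B$. The interior of a block of length $\ell=4^n$ is partitioned into the $(\ell-1)/3$ triangles of its subblocks of generations $1,\dots,n$.

An occupied end forbids the apex and the nearer base. Listing the possible states of the triangle of the block gives the rules

$$\begin{aligned}
\mathsf A&\to\mathsf{RLEE}\mid\mathsf{EERL}\mid[\mathsf{EEEE}], &\qquad \mathsf L&\to\mathsf{LERL}\mid[\mathsf{LEEE}],\\
\mathsf B&\to\mathsf{ERLE}, & \mathsf R&\to\mathsf{RLER}\mid[\mathsf{EEER}].
\end{aligned}\tag{7}$$

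The two quarters of one half may not both be $\mathsf B$, since their midpoints are adjacent. Bracketed rules leave the triangle empty and have cost 1. The others have cost 0. By induction, the full fillings are those with one particle in every triangle.

Let $E_n,B_n,L_n$ count the full fillings of types $\mathsf E,\mathsf B,\mathsf L$. Then

$$E'=L^2(3E^2-2B^2),\quad B'=L^2E^2,\quad L'=L^3E,\qquad(E_1,B_1,L_1)=(3,1,1).\tag{8}$$

The ratio $q=E/B$ obeys $q'=3-2/q^2$, with $q_1=3$. On $[1+\sqrt3,3]$ this map is increasing with slope below $\frac15$, so $q_n$ decreases geometrically to $1+\sqrt3$. Moreover, $E_n/L_n=q_1\cdots q_n$. This ratio is asymptotic to a constant times $\ell_n^{\gamma/2}$, where $\gamma=\log_2(1+\sqrt3)$.

Summing $\ln L'=4\ln L+\ln(E/L)$ as in Eq. (6) gives (P1), with

$$s=\frac13\sum_{n\ge1}4^{-n}\ln q_n,\qquad h(\mathsf A)=h(\mathsf B)=\frac\gamma3,\qquad h(\mathsf L)=h(\mathsf R)=-\frac\gamma6.\tag{9}$$

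All rules in Eq. (7) are tight, and every rule of cost 0 produces an $\mathsf L$. This proves (P2) and (P3).

The starting rules depend on the parity of $k$:

- For $k=2n$ they are $\mathsf L\mid\mathsf R\mid[\mathsf E]$.
- For $k=2n+1$ the sites $0,2^{k-1},2^k$ form one more triangle. The rules are $\mathsf{LE}\mid\mathsf{RL}\mid\mathsf{ER}\mid[\mathsf{EE}]$, with $\mathsf{BB}$ excluded.

In both cases $\alpha_k=\lceil N/3\rceil$. Property (P4) holds with $H=-\gamma/6$ for even $k$ and $H=\gamma/6$ for odd $k$.

### B. Packing fraction and entropy

Table II collects the constants, and we have proved the following.

**Theorem 1.** *On HN3, $\alpha_k=3\cdot2^{k-3}+1$ and $\Omega_k(0)=2X_k+Y_k+W_k$. On HN5, $\alpha_k=\lceil N/3\rceil$, with $\Omega_{2n}(0)=2L_n$ and $\Omega_{2n+1}(0)=L_n^2+2L_nE_n$. The rules of cost 0 generate every optimal packing exactly once. The ground-state entropy densities are the series in Eqs. (6) and (9).*

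**Table II.** Maximal packing fraction $\nu_*$, entropy density $s$, and exponents.

| Network | $\nu_*$ | $s$ | $\gamma$ | $H$ |
|---|---|---|---|---|
| HN3 | $3/8$ | $\approx0.160426$ | $4/3$ | $2/3$ |
| HN5 | $1/3$ | $\approx0.119832$ | $\log_2(1+\sqrt3)\approx1.44998$ | $(-1)^{k+1}\gamma/6$ |

Our main result, proved in Appendix A, extends the count to covers of every size.

**Theorem 2.** *For each network there are constants $c,C>0$ such that, for all $k\ge3$ and $1\le j\le\alpha_k$,*

$$\Big[c\,(N/j)^{\gamma}\Big]^j\le\frac{\Omega_k(j)}{\Omega_k(0)}\le\Big[C\,(N/j)^{\gamma}\Big]^j.\tag{10}$$

*For each fixed $j\ge0$, as $k\to\infty$,*

$$\Omega_k(j)\sim K_j\,N^{H+\gamma j}e^{sN},\tag{11}$$

*where $K_j>0$. On HN5 the limit is taken along even or odd $k$, and $K_j$ may depend on the parity.*

In particular, covers with $\Delta N$ surplus vertices have entropy density $s+\gamma\Delta\ln(1/\Delta)+O(\Delta)$ as $N\to\infty$. Independent localized defects would give the coefficient 1 in place of $\gamma$. Appendix B proves the thermodynamic counterpart.

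**Theorem 3.** *For each network there is a continuous positive function $\Phi$ of period $\gamma\ln b$ such that, as $\mu\to\infty$,*

$$f(\mu)=\nu_*\mu+s+e^{-\mu/\gamma}\,[\Phi(\mu)+o(1)].\tag{12}$$

*For large $\mu$, the difference $\nu_*-\nu(\mu)$ lies between two positive multiples of $e^{-\mu/\gamma}$. On HN5, $f$ is real-analytic at every real $\mu$.*

The proofs show that the scaling variable is $m\ell^\gamma$, so the cross-over occurs at backbone length $e^{\mu/\gamma}$. For HN5 this agrees with the estimate in Ref. [1]. For HN3 it agrees with the cross-over observed there numerically, but is shorter than the backbone length $e^{3\mu/2}$ derived there. That derivation follows the relative weight $m\ell^{2/3}$ of an empty long-range edge. The rule $011\to(001)(111)$ has relative weight $m\ell^{4/3}$ and takes effect earlier.

## V. The Solution Landscape

A *$d$-move* relocates at most $d$ particles. A *cluster* is a connected component of the set of optimal packings under $d$-moves. For $d=1$ this is the definition of Ref. [8].

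### A. Results for HN3

**Theorem 4.** *For every $k\ge3$, the optimal packings of HN3 form a single cluster under 1-moves.*

*Proof.* We begin with two links between types.

In a full filling of type $110$, the last interior site is occupied. Otherwise we could occupy the right end and exceed Eq. (2) for type $111$. Sliding this particle onto the right end gives a full filling of type $111$. The same holds for $011$ by reflection.

Some full filling of type $101$ is also one move away from a full filling of type $111$. For length 8, take $\{0,2,5,8\}$ and move 5 to 4. For longer blocks, fill the left half with a full $110$, and the right half with a full $101$ whose left end has been emptied. The slide just described turns this into $(111)(101)$.

We now show by induction that the full fillings of each type are connected. For length 8 and type $111$ there are two, one move apart. For the other types they form a product of allowed positions in the two triangles, with the single pair $(2,6)$ removed. Such a set is connected.

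In the induction step, the fillings that follow one rule of Eq. (4) form a product of connected sets, so it remains to link the rules. For type $111$, the link between $101$ and $111$ does this. For a type $xyz$ with two rules, take full fillings of types $x1y$ and $y1z$ for the halves. Neither type is $111$, so by Eq. (2) each stays full when its midpoint is emptied. Emptying one midpoint or the other gives two fillings, one for each rule, that are one move apart.

The optimal packings are the full fillings of types $011,110,101,111$, and the initial links join these four sets. ∎

### B. Results for HN5

Define integers by

$$\hat E'=\hat L^2(3\hat E^2-2\hat B^2-\hat L^2),\quad\hat B'=\hat L^2\hat E^2,\quad\hat L'=\hat L^3\hat E,\qquad(\hat E_0,\hat B_0,\hat L_0)=(1,0,1),\tag{13}$$

and put $s_{\rm cl}=\sum_{i\ge0}4^{-i-1}\ln(\hat E_i/\hat L_i)\approx0.0813$.

**Theorem 5.** *Consider HN5 with $k\ge3$. Let $n=\lfloor k/2\rfloor$ and $n_d=\lfloor\log_2d\rfloor+1$.*

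*(a) The optimal packings form a single cluster under $d$-moves if and only if $d\ge2^n$.*

*(b) For $d<2^n$, put $i=n-n_d$. The number of clusters is $2\hat L_i$ for even $k$ and $2\hat L_i\hat E_i$ for odd $k$. Its logarithm is $s_{\rm cl}4^{-n_d}N+O(\ln N)$.*

*(c) For $d<2^{n-2}$, no cluster contains more than a fraction $(2/3)^{2^k/(64d^2)}$ of the optimal packings.*

*(d) Any two optimal packings are joined by 1-moves, removals and insertions, with at most one particle missing at any time.*

For $d=1$ and $k=3,\dots,9$, there are $2,2,4,4,36,144$ and $119232$ clusters.

*Proof.* All fillings below are full, and we identify them with their interiors. Their distance is the number of triangles in which they differ. Every $\mathsf L$- or $\mathsf R$-filling is also an $\mathsf A$-filling.

*Distances.* In generation $p$, the least distance between an $\mathsf L$- and an $\mathsf R$-filling is $2^p-1$. This is clear for $p=1$. For larger $p$, compare $\mathsf{LERL}$ with $\mathsf{RLER}$. The triangle of the block contributes 1, and each outer quarter contributes the least distance of generation $p-1$. The inner quarters can be made to agree.

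Next compare $\mathsf B\to\mathsf{ERLE}$ with a filling whose apex is empty. That filling occupies a base. Hence in the second or the third quarter an $\mathsf L$ faces an $\mathsf R$, and the distance is at least $1+(2^{p-1}-1)=2^{p-1}$. Equality is attained against $\mathsf{RLEE}$ by making the other three quarters agree.

Call generation $p$ *frozen* if $2^{p-1}>d$, that is, if $p>n_d$. The *pattern* of a filling is its set of occupied apexes in frozen generations. We have just shown that $d$-moves preserve the pattern.

*Connectivity.* We claim that the fillings of a given type and pattern are connected among themselves. We also claim that, in an unfrozen generation, the union $\mathsf E$ of $\mathsf A$ and $\mathsf B$ is connected. The second claim follows from the first and the distance $2^{p-1}\le d$. Both are clear for $p=1$.

For the induction step, fix the position of the particle in the triangle of the block.

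- If the quarters are frozen, the pattern decides whether each $\mathsf E$ is $\mathsf A$ or $\mathsf B$. We obtain a product of connected sets.
- If they are not frozen, each $\mathsf E$ is connected. So is a pair $\mathsf{EE}$ without $\mathsf{BB}$, since either member can change while the other is $\mathsf A$.

Only type $\mathsf A$ allows two positions. Suppose the pattern occurs with both $\mathsf{RLEE}$ and $\mathsf{EERL}$. Take the first two quarters from the former and the last two from the latter. The result $\mathsf{RLRL}$ allows either base to be occupied, so a 1-move links the two positions. This proves the claims.

The same argument applies to the starting rules. For even $k$, the packings $\mathsf L$ and $\mathsf R$ are at least $2^n$ relocations apart. For odd $k$, the rules $\mathsf{LE}$ and $\mathsf{ER}$ with a common pattern are linked through $\mathsf{LR}$, while $\mathsf{RL}$ is at least $2^n$ relocations away from both. These distances are attained.

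If $d\ge2^n$, no generation up to $n$ is frozen, and there is one cluster. If $d<2^n$, a cluster is specified exactly by a pattern and one binary label. The label tells which end is occupied for even $k$, and whether the midpoint is occupied for odd $k$. This proves (a).

*Counting.* Let $\hat E_i,\hat B_i,\hat L_i$ count the patterns of the corresponding types in generation $n_d+i$. At $i=0$ there is only the empty pattern and no exclusion between patterns, which we encode by $\hat B_0=0$.

The recursions for $\hat B$ and $\hat L$ follow from Eq. (7). Each of the two rules for $\mathsf A$ gives $\hat L^2(\hat E^2-\hat B^2)$ patterns. The common ones are the $\hat L^4$ patterns of $\mathsf{RLRL}$. This yields Eq. (13). The number of clusters is therefore $2\hat L_i$ for even $k$, and $\hat L_i^2+(2\hat L_i\hat E_i-\hat L_i^2)$ for odd $k$.

We have $\ln\hat L'=4\ln\hat L+\ln(\hat E/\hat L)$, and $1\le\hat E_i/\hat L_i\le3^i$. Hence $\ln\hat L_i=4^is_{\rm cl}+O(i+1)$. Also $s_{\rm cl}>0$, because $\hat E_1/\hat L_1=2$. This proves (b).

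*Cluster sizes.* Draw an optimal packing uniformly, and condition on all sites outside the triangles of generations $\le n_d+1$. The blocks of generation $n_d+2$ are then independent. Each has at least one $\mathsf E$ quarter, and the apex of that quarter belongs to a frozen generation.

Put $q=q_{n_d+1}\in[1+\sqrt3,3]$. An unpaired $\mathsf E$ is $\mathsf A$ or $\mathsf B$ with odds $(q-1):1$. A pair is $\mathsf{AA}$, $\mathsf{AB}$ or $\mathsf{BA}$ with odds $(q-1):1:1$. Thus each block matches a prescribed pattern with probability at most $2/3$. There are $2^k/4^{n_d+2}\ge2^k/(64d^2)$ such blocks, which proves (c).

*One vacancy.* Take $d=1$. By Eq. (7), $\mathsf L$- and $\mathsf R$-fillings with empty pattern exist in every generation. If the pattern of a packing is not empty, choose one of its apexes of lowest generation and remove that particle. The quarters of its block have empty patterns.

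By the connectivity claims, we can turn the first quarter into an $\mathsf R$-filling, and then the second into an $\mathsf L$-filling, keeping their patterns empty. The second quarter remains of type $\mathsf A$ throughout. Inserting a particle at the left base restores optimality and leaves a smaller pattern.

Once the pattern is empty, we change the label in the same way. We remove the particle that defines it, convert one largest block within type $\mathsf A$, and insert the particle at an end. This proves (d). ∎

### C. Distances between solutions

The clusters of HN5 do not show up in typical distances, as Appendix C proves.

**Theorem 6.** *On either network, let $D$ be the Hamming distance between two independent, uniformly chosen optimal covers. There is a constant $a>0$ such that $\operatorname{Var}(D/N)=O(N^{-a})$.*

Together with Theorem 5(d), this is consistent with the successful grand-canonical sampling and the featureless distance matrices at large $N$ reported in Ref. [1].

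## VI. Conclusions

A few substitution rules generate all optimal covers of HN3 and HN5, and the rules of cost 1 add all other covers. One exponent $\gamma>1$ governs both the number of near-optimal covers and the approach to close packing.

The two networks have similar thermodynamics but different landscapes. The optimal covers of HN3 are connected by the smallest possible moves. Those of HN5 require moves of order $\sqrt N$, although one surplus vertex suffices to pass between their clusters.

We have not shown that the amplitude $\Phi$ is non-constant. We have also not treated the randomly diluted networks proposed in Ref. [1], where the costs of the rules become random.

## Appendix

### A. Counting near-optimal packings

We prove Theorem 2 from (P1)–(P4). The letters $c,C$ denote positive constants that depend only on the network and may change from line to line. Define

$$F_n(\sigma;w)=\ell_n^{-h(\sigma)}e^{-s\ell_n}P_n(\sigma;w\ell_n^{-\gamma}),\qquad M_n(w)=\max_\sigma\ln F_n(\sigma;w).$$

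Equation (1) becomes

$$F_{n+1}(\sigma;b^\gamma w)=b^{-h(\sigma)}\sum_{\sigma\to\tau_1\cdots\tau_b}\ell_n^{-\varepsilon}\,w^\delta\prod_iF_n(\tau_i;w).\tag{A1}$$

**Step 1: a bound for bounded $w$.** For $m\ge0$, let $D_n=\max_\sigma\ln[P_n(\sigma;m)/P_n(\sigma;0)]$. In the lowest generation, $D_n\le Cm$. By (P1) and (P2), every rule of cost 1 satisfies $\prod_iP_n(\tau_i;0)\le C\ell_n^\gamma P_{n+1}(\sigma;0)$. Equation (1) therefore gives

$$D_{n+1}\le bD_n+Cm\ell_n^\gamma .$$

Since $b^\gamma>b$, we obtain $D_n\le Cm\ell_n^\gamma$. Hence

$$c\le F_n(\sigma;w)\le Ce^{Cw}\qquad(w\ge0).\tag{A2}$$

**Step 2: the scaling limit.** Let $\phi_n^{(j)}$ be the vector of coefficients of $w^j$ in $F_n$. By (P1), $\phi_n^{(0)}\to K$. Letting $n\to\infty$ in Eq. (A1) at $w=0$ shows that $K$ is a fixed point of the map $T$ defined by the tight rules of cost 0. This map is homogeneous of degree $b$ and has nonnegative coefficients. Its Jacobian $J$ at $K$ is therefore nonnegative and satisfies $JK=bK$. Thus $J$ has norm $b$ with respect to $\|\phi\|=\max_\sigma|\phi(\sigma)|/K(\sigma)$.

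For $j\ge1$, Eq. (A1) has the form

$$\phi_{n+1}^{(j)}=b^{-\gamma j}\big(J_n\phi_n^{(j)}+\psi_n\big).$$

Here $J_n\to J$, and $\psi_n$ is a polynomial in $\phi_n^{(0)},\dots,\phi_n^{(j-1)}$ with convergent coefficients. Since $b^{1-\gamma j}<1$, induction on $j$ shows that every $\phi_n^{(j)}$ converges.

The coefficients are nonnegative, so Eq. (A2) makes $F_n$ converge locally uniformly to an entire function $F$. It satisfies

$$F(\sigma;b^\gamma w)=b^{-h(\sigma)}\sum_{\text{tight rules}}w^\delta\prod_iF(\tau_i;w).\tag{A3}$$

**Step 3: a bound for large $w$.** By Eq. (A1) and (P2),

$$M_{n+1}(b^\gamma w)\le bM_n(w)+\ln[C(1+w)],$$

where we take $C\ge1$. Put $R_t(w)=\sum_{i\ge t}b^{-i-1}\ln[C(1+b^{\gamma i}w)]$. Then

$$b^{-t}M_{n+t}(b^{\gamma t}w)+R_t(w)\quad\text{is non-increasing in }t.\tag{A4}$$

Given $1\le w\le\ell_n^\gamma$, take the largest $t$ such that $b^{\gamma t}\le w$ and generation $n-t$ exists. Then $w_0=b^{-\gamma t}w$ lies in a fixed compact interval. Equations (A2) and (A4) give

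$$M_n(w)\le b^t\,[M_{n-t}(w_0)+R_0(w_0)]\le Cw^{1/\gamma}.\tag{A5}$$

**Step 4: a lower bound on the coefficients.** Let $1\le j\le c\ell_n$, and let $t$ be the least integer with $b^{t-3}\ge j$. Then $j\le b^t\le b^4j$, and generation $n-t$ exists if $c$ is small.

Starting from $\sigma$, apply $t-1$ rounds of tight rules of cost 0. By (P3), we can arrange that at least $b^{t-3}$ of the resulting blocks admit a tight rule of cost 1. In the last round, apply such a rule to exactly $j$ blocks, and tight rules of cost 0 to the rest.

This produces $b^t$ blocks of length $\ell'=\ell_n/b^t$, whose exponents add up to $h(\sigma)+\gamma j$. Choosing full fillings for all of them gives fillings of deficit $j$. By (P1), there are at least

$$c^{\,b^t}\,e^{s\ell_n}\,(\ell')^{h(\sigma)+\gamma j}$$

of these. Since $b^t$ is comparable to $j$, it follows that

$$\phi_n^{(j)}(\sigma)\ge(c\,j^{-\gamma})^j.\tag{A6}$$

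**Step 5: the whole network.** Let $\ell=\ell_n$ be the length of the largest blocks, so that $\ell=2^k$ or $2^{k-1}$. By (P4),

$$\sum_j\Omega_k(j)\,\ell^{-\gamma j}w^j=\ell^He^{s2^k}\sum_{\text{starting rules}}\ell^{-\varepsilon}w^\delta\prod_iF_n(\tau_i;w).\tag{A7}$$

Here $\varepsilon\ge0$ and $\delta\le2$, and some term has $\varepsilon=\delta=0$. In particular, $\Omega_k(0)$ lies between two positive multiples of $\ell^He^{s2^k}$.

For the upper bound in Eq. (10), put $w=j^\gamma$, which is admissible in Eq. (A5) because $j\le\alpha_k\le\ell$. The right side of Eq. (A7) is then at most $\Omega_k(0)e^{Cj}$. The left side is at least $\Omega_k(j)(j/\ell)^{\gamma j}$.

For the lower bound with $j\le c\ell$, apply Eq. (A6) to one block of a tight starting rule of cost 0. For $j>c\ell$, it follows from $\Omega_k(j)\ge1$ and $\Omega_k(0)\le2^N$.

Finally, by Step 2, each coefficient of the sum over starting rules converges, separately for the two parities on HN5. The limits are positive by Eqs. (A2) and (A6). This proves Eq. (11). ∎

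### B. Free energy

We prove Theorem 3. By Eqs. (A2) and (A4), the limit

$$G_n(w)=\lim_{t\to\infty}b^{-t}M_{n+t}(b^{\gamma t}w)$$

exists for $w>0$. When the network is a single block and $m\le1$, the function $Z_k(m)$ lies between $m^2\max_\sigma P(\sigma;m)$ and $8\max_\sigma P(\sigma;m)$. We may compute $f$ along these sizes. Hence, for $\mu\ge0$ and every $n$,

$$f(\mu)-\nu_*\mu-s=\ell_n^{-1}G_n(m\ell_n^\gamma).\tag{B1}$$

Let $M=\max_\sigma\ln F(\sigma;\cdot)$ and $G(w)=\lim_tb^{-t}M(b^{\gamma t}w)$. This limit exists for the same reason, and $G(b^\gamma w)=bG(w)$. Equation (A6) holds for all coefficients of $F$. Its term with $j=\lfloor(cw/e)^{1/\gamma}\rfloor$ gives $M(w)\ge j$ for large $w$. Therefore $G>0$.

We claim that $G_n\to G$. Equation (A4) gives

$$G_n(w)\le b^{-t}M_{n+t}(b^{\gamma t}w)+R_t(w).$$

Letting $n\to\infty$ and then $t\to\infty$ shows that $\limsup G_n\le G$. Conversely, fix $w$ and $\eta>0$. For large $n$ we have $F_n(\sigma;w)\ge e^{-\eta}F(\sigma;w)$ for all $\sigma$. Dropping the rules that are not tight from Eq. (A1) and using Eq. (A3), we obtain by induction

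$$F_{n+t}(\sigma;b^{\gamma t}w)\ge e^{-\eta b^t}F(\sigma;b^{\gamma t}w).$$

Hence $G_n(w)\ge G(w)-\eta$, which proves the claim.

Each $G_n$ is convex in $\ln w$, so the convergence is locally uniform and $G$ is continuous. In Eq. (B1), choose $n$ with $m\ell_n^\gamma\in[1,b^\gamma)$. This gives Eq. (12) with $\Phi(\mu)=e^{\mu/\gamma}G(e^{-\mu})$.

The function $g(\mu)=f(\mu)-\nu_*\mu-s$ is convex, so for every $u>0$

$$\frac{g(\mu)-g(\mu+u)}{u}\le\nu_*-\nu(\mu)\le g(\mu-1)-g(\mu).$$

Taking $u$ large but fixed gives the stated bounds on $\nu$.

It remains to prove analyticity on HN5. Put $\lambda=e^\mu$. For a block of length $2^r$, let $A,B,L$ now be the total interior weights of the types $\mathsf A,\mathsf B,\mathsf L$. Splitting into halves gives

$$A'=A(A+2B),\qquad B'=\lambda L^2,\qquad L'=L(A+B),$$

starting from $(A,B,L)=(1,\lambda,1)$ at $r=1$. For $\beta=B/A$ and $\rho=\lambda L^2/A^2$, this becomes

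$$\beta'=\frac{\rho}{1+2\beta},\qquad\rho'=\rho\Big(\frac{1+\beta}{1+2\beta}\Big)^2 .$$

Since $A\le\Xi\le(1+3\lambda)A$, we have $f=\sum_{r\ge1}2^{-r-1}\ln(1+2\beta_r)$.

For $\lambda>0$, the sequence $\rho_r$ decreases. A positive limit would force $\beta_r\to0$ by the second recursion, which contradicts the first. Hence $\rho_r\to0$ and $\beta_r\to0$, and $\beta'/\rho'=1-\beta^2/(1+\beta)^2\to1$. The orbit therefore enters the open complex region

$$\operatorname{Re}(1/\rho)>Q,\qquad|\beta/\rho-1|<\tfrac12 .$$

In this region $|\beta|<2/Q$ and $1/\rho'=1/\rho+2\beta/\rho+O(1/Q)$, so it is invariant for large $Q$. By continuity, the orbits of all nearby complex $\lambda$ enter it at the same step. The series for $f$ then converges uniformly on a complex neighborhood of $\lambda$, and $f$ is analytic there. ∎

### C. Concentration of the Hamming distance

We prove Theorem 6. A uniform optimal packing can be drawn from the top down, choosing each rule of cost 0 with probability proportional to $\prod_iP_n(\tau_i;0)$. By (P1), each tight rule of cost 0 has probability at least some $\eta>0$ in every generation. Along a nested sequence of blocks, the types form a Markov chain.

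On each network there is a fixed sequence of four steps along which such rules can lead from every type to one common type. On HN3, take the left, right, left and right half in turn. By Eq. (4), the set of all types can be sent successively into

$$\{000,100,001,011,101\},\qquad\{000,001,101\},\qquad\{000,100\},\qquad\{000\}.$$

On HN5, take the second quarter four times and use $\mathsf B\to\mathsf R\to\mathsf L\to\mathsf A\to\mathsf A$. Over these four steps, two chains with different initial types can be coupled with probability at least $\eta^4$.

Cut the network into blocks of one generation, with length of order $\sqrt N$. Assign each site except $2^k$ to the block that contains it as a site other than the right end. Let $x_u$ be the occupation of site $u$, and let $\omega_u$ be the oscillation of $\mathbb E[x_u\mid\tau]$ over the type $\tau$ of its block.

For uniformly random $u$, the steps from this block down to the lowest generation are independent and uniform. Each group of four steps is the special sequence with probability $b^{-4}$. The number of groups is of order $\ln N$, and each contributes a factor $1-\eta^4b^{-4}$ to the bound on the average of $\omega_u$. This average is therefore $O(N^{-a})$ for some $0<a\le\frac12$.

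Given their types, different blocks are filled independently. Thus $|\operatorname{Cov}(x_u,x_v)|\le\omega_u$ for sites in different blocks. The remaining pairs form a fraction $O(N^{-1/2})$ of all pairs, so

$$\sum_{u,v}|\operatorname{Cov}(x_u,x_v)|=O(N^{2-a}).$$

Put $S_u=2x_u-1$, and let $S'$ be an independent copy. Then $D=\frac12\sum_u(1-S_uS'_u)$, and

$$\operatorname{Cov}(S_uS'_u,S_vS'_v)=\mathbb E[S_uS_v]^2-\mathbb E[S_u]^2\,\mathbb E[S_v]^2\le2|\operatorname{Cov}(S_u,S_v)| .$$

Summing over $u$ and $v$ proves the theorem. ∎
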